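# THE RATE OF CONVERGENCE OF THE ROW AND COLUMN ALGORITHM FOR ISOTONIC REGRESSION IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dykstra and Robertson proved that their alternating row and column smoothings converge to the isotonic regression of a two way table. We determine how fast, in the least squares norm. For reverse regular weights, which include equal weights and product weights, the error after $k$ smoothings is at most $(2/k)^{1/2}$ times the initial error, whatever the size of the table. For all positive weights and all $a,b\ge2$, the worst relative error on an $a\times b$ table is bounded above and below by expressions of the form $\mathrm{const}\cdot k^{-1/2}\exp\{-\mathrm{const}\cdot k/(ab)^2\}$. These constants depend only on the ratio of the largest weight to the smallest.

AMS Classification Numbers: 65K05, 62G08, 90C25.

Key Words and Phrases: Isotonic regression, Dykstra's algorithm, rate of convergence, dual cones, flows.

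## 1. INTRODUCTION.

A table of observed means or proportions must often be replaced by the nearest table which is nondecreasing in both classifying variables. The method of Dykstra and Robertson (1981, 1982) does this by smoothing rows and columns in turn, each time first removing the increments last added in the same direction. If the table has $N$ cells, one smoothing of all rows or all columns costs $O(N)$ operations. The cost of the method is therefore decided by the number of smoothings. Theorem 3.1 of their report establishes convergence but gives no bound on this number.

Later work has treated the method as a general projection algorithm. Dykstra (1983) and Boyle and Dykstra (1986) extended it to convex cones and convex sets. Geometric convergence for polyhedra is due to Luo and Tseng (1993) and Deutsch and Hundal (1994); see also Pang (2017). Park (2027) gives a variational formula for the worst contraction of the dual objective in one cycle from an arbitrary start. Beck (2015) and Chambolle and Pock (2015) give bounds of order $1/k$ for the dual objective, with constants which depend on the size of the dual solutions. These results leave the constants to be evaluated for the grid.

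The closest explicit estimates are those of Nishihara, Jegelka and Jordan (2014) and Ene, Nguyen and Végh (2017) for decomposable submodular minimization. Carried over to the present problem with equal weights, they give relative error $\epsilon$ after $O(N^2\log(N/\epsilon))$ smoothings. Combining them with the $1/k$ bounds gives $O(N^2/\epsilon^2)$. Thus they require order $N^2$ smoothings merely to guarantee that the error is halved. The lower bound of Nishihara et al. uses a cut function on a cycle and a specially chosen starting point. It does not apply to the algorithm of Dykstra and Robertson, in which the constraints and the start are fixed and only the data may be chosen.

We show that with equal weights eight smoothings always halve the error, and that on every grid with at least two rows and two columns the number needed in the worst case for relative error $\epsilon\le1$ has the exact order

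$$N^2\log\Big(1+\frac1{\epsilon^2N^2}\Big).$$

This is of order $\epsilon^{-2}$, free of $N$, as long as $\epsilon\ge1/N$. The same order holds for weights of bounded ratio.

The upper bound comes from showing that, for reverse regular weights, optimal row and column increments can be chosen with nonnegative inner product. The lower bound comes from a table for which the increments stay for a long time near a pair which is almost optimal but is far from the only optimal pair. Section 2 fixes notation, Section 3 contains the theorem and its proof, and Section 4 gives some consequences.

## 2. SOME PRELIMINARIES.

Let $\Omega=\{1,\dots,a\}\times\{1,\dots,b\}$, where $a,b\ge2$, and put $N=ab$. In the cell $(i,j)$, the index $i$ increases to the right along a row and $j$ increases upward along a column. Given weights $w_{ij}>0$, write $(X,Y)=\sum w_{ij}X_{ij}Y_{ij}$ and $\|X\|^2=(X,X)$.

Let $K_r$ and $K_c$ be the cones of tables with nondecreasing rows and with nondecreasing columns, and let $P_r$ and $P_c$ be the projections onto them. The isotonic regression $G^*$ of a table $G$ is its projection onto $K=K_r\cap K_c$.

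For a closed convex cone $M$, we call $D=\{Z:(Z,F)\ge0\text{ for all }F\in M\}$ its dual. It is standard (Barlow et al. (1972)) that $F$ is the projection of $X$ onto $M$ if and only if

$$F\in M,\qquad F-X\in D,\qquad (F-X,F)=0. \tag{2.1}$$

Expanding the square then gives

$$\|X+Z\|^2\ge\|F\|^2+\|X+Z-F\|^2\qquad\text{for all }Z\in D. \tag{2.2}$$

Direct the edges between adjacent cells rightward and upward. A *flow* $f$ assigns a nonnegative number to each edge. It produces two tables: at each cell, $R$ is the net inflow along horizontal edges divided by the weight, and $C$ is the net inflow along vertical edges divided by the weight. Thus

$$(R,F)=\sum_{x\to y\text{ horizontal}}f_{xy}\,(F_y-F_x), \tag{2.3}$$

and similarly for $C$. By Farkas' lemma, the tables $R$ so obtained form the dual $D_r$ of $K_r$, the tables $C$ form the dual $D_c$ of $K_c$, and $D_r+D_c$ is the dual of $K$.

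Call $R\in D_r$, $C\in D_c$ an *optimal pair* if $G+R+C=G^*$. By (2.1), optimal pairs exist, and both members of such a pair are orthogonal to $G^*$. Since $(G^*-G,G^*)=0$, any tables $R,C$ satisfy

$$\|G+R+C\|^2-\|G^*\|^2=\|G+R+C-G^*\|^2+2(R,G^*)+2(C,G^*). \tag{2.4}$$

Positive weights $v$ are *reverse regular* if $v_{ij}v_{i+1,j+1}\le v_{i+1,j}v_{i,j+1}$ for all $i<a$, $j<b$. Product weights $v_{ij}=\alpha_i\beta_j$ are examples. We use three constants determined by $w$:

$$\Lambda=\frac{\max w}{\min w},\qquad \kappa=\inf_{v\text{ reverse regular}}\frac{\max (w/v)}{\min (w/v)},\qquad \tau=\frac14\Big(\sum w_{ij}\Big)\Big(\sum w_{ij}^{-1}\Big).$$

Clearly $1\le\kappa\le\Lambda$ and $4\le N^2/4\le\tau\le\Lambda N^2/4$. If $w$ is reverse regular then $\kappa=1$, however large $\Lambda$ may be.

## 3. THE ALGORITHM AND ITS RATE.

We number the smoothings of Dykstra and Robertson consecutively.

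1. Put $Z_0=0$.
2. For odd $k$, let $G_k=P_r(G+Z_{k-1})$. For even $k$, let $G_k=P_c(G+Z_{k-1})$.
3. In either case, the new increments are $Z_k=G_k-G-Z_{k-1}$.

Thus $G_{2n-1}$, $G_{2n}$, $Z_{2n-1}$, $Z_{2n}$ are their $\hat G^{(n)}$, $\tilde G^{(n)}$, $R^{(n)}$, $C^{(n)}$. For a given grid and given weights, the worst relative error is

$$E_k=\sup_{G\notin K}\frac{\|G_k-G^*\|}{\|G-G^*\|}.$$

**Theorem 3.1.** *Let $a,b\ge2$ and let the weights be positive.*

*(a) For every table $G$ and every $k\ge1$,*

$$\|G_k-G^*\|^2\le\frac{2\kappa}{k}\,\min\{1,\,3e^{-k/(2\tau)}\}\,\|G-G^*\|^2. \tag{3.1}$$

*(b) There are positive constants $\gamma,\Gamma$, depending only on $\Lambda$, such that for every $k\ge1$,*

$$\frac{\gamma}{\sqrt k}\exp\Big(-\frac{\Gamma k}{N^2}\Big)\ \le\ E_k\ \le\ \sqrt{\frac{6\Lambda}{k}}\,\exp\Big(-\frac{k}{\Lambda N^2}\Big). \tag{3.2}$$

**Proof.** Steps 1–5 prove (a), which implies the right side of (3.2). Steps 6–9 prove the left side.

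*Step 1. Two descent inequalities.* These are standard for alternating projections. Apply (2.2) to smoothing $k+1$, with $X=G+Z_k$ and $Z=Z_{k-1}$. This gives

$$\|G_k\|^2\ge\|G_{k+1}\|^2+\|Z_{k+1}-Z_{k-1}\|^2,\qquad k\ge1. \tag{3.3}$$

Given an optimal pair $R,C$, let $Z_k^*$ be $R$ for odd $k$ and $C$ for even $k$. Put $X_k=Z_k-Z_k^*$ and $h_k=(Z_k,G^*)\ge0$. Since $(G_k,Z_k)=(G^*,Z_k^*)=0$,

$$G_k-G^*=X_k+X_{k-1},\qquad (G_k-G^*,X_k)=-(G_k,Z_k^*)-h_k\le-h_k. \tag{3.4}$$

It follows that $\|X_{k-1}\|^2\ge\|X_k\|^2+\|G_k-G^*\|^2+2h_k$. Let $d_k$ be the minimum of $\|X_k\|$ over all optimal pairs. Choosing the pair which attains $d_{k-1}$, we get

$$d_{k-1}^2\ge d_k^2+\|G_k-G^*\|^2+2h_k. \tag{3.5}$$

*Step 2. An error bound.* We claim that

$$d_{k-1}^2\le\tau\|G_k-G^*\|^2. \tag{3.6}$$

The argument is a weighted form of Lemma 4.1 of Ene, Nguyen and Végh (2017).

Let the flow $f$ produce $Z_{k-1}$ and $Z_k$, and let $f^*$ produce an optimal pair. Orient each edge according to the sign of $f^*-f$. Decompose $|f^*-f|$ into directed cycles and simple paths, each path running from a cell of net outflow to a cell of net inflow. The paths have total value

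$$\mu=\tfrac12\sum w_{ij}\,|(G_k-G^*)_{ij}|.$$

Add only the paths, with their signs, to $f$. The result lies between $f$ and $f^*$ on every edge, so it is a flow. It has the same net inflows as $f^*$, so it produces an optimal pair.

A simple path changes the horizontal net inflow at any cell by at most its value, and likewise the vertical net inflow. Hence $d_{k-1}^2\le\mu^2\sum w_{ij}^{-1}$, and the Cauchy–Schwarz inequality gives (3.6). Together with (3.5), this yields

$$d_k^2\le e^{-k/\tau}d_0^2. \tag{3.7}$$

*Step 3. If $w$ is reverse regular, then $P_c$ maps $K_r$ into $K_r$.* For equal weights this is known; see Chernozhukov, Fernández-Val and Galichon (2009).

Let $U\in K_r$ and $V=P_cU$. By (2.1) and the vertical form of (2.3), $V-U$ is produced by a vertical flow which vanishes on every edge along which $V$ strictly increases. Fix $i<a$ and $j$, and put $\lambda=V_{ij}$. Let $s\le j$ be the least index with $V_{is}=\lambda$, and let $t\ge j$ be the greatest index with $V_{i+1,t}=V_{i+1,j}$.

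No flow enters $(i,s)$ from below. Therefore, for every $l\ge s$,

$$\sum_{m=s}^{l}w_{im}(U_{im}-\lambda)\ge\sum_{m=s}^{l}w_{im}(U_{im}-V_{im})\ge0.$$

The ratio $w_{i+1,m}/w_{im}$ is positive and nonincreasing in $m$. Summation by parts, followed by $U_{i+1,m}\ge U_{im}$, gives

$$\sum_{m=s}^{t}w_{i+1,m}(U_{i+1,m}-\lambda)\ge0.$$

No flow leaves $(i+1,t)$ upward, so

$$\sum_{m=s}^{t}w_{i+1,m}(V_{i+1,m}-U_{i+1,m})\ge0.$$

Adding the last two inequalities shows that $V_{i+1,m}\ge\lambda$ for some $m\le t$. Hence $V_{i+1,j}=V_{i+1,t}\ge V_{ij}$.

*Step 4. A small optimal pair.* We next show that

$$d_0^2\le\kappa\|G-G^*\|^2. \tag{3.8}$$

Suppose first that $w$ is reverse regular, and let $H\in D_r+D_c$. Choose $R\in D_r$ and $C\in D_c$ with $R+C=H$ so as to minimize $\frac12\|C\|^2$. The constraints are polyhedral, so the equation $R+C=H$ has a Lagrange multiplier $U$. Thus our pair minimizes $\frac12\|C\|^2+(U,R+C)$ over $D_r\times D_c$. With $V=U+C$, the conditions for this minimum are

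$$U\in K_r,\qquad (U,R)=0,\qquad V\in K_c,\qquad (V,C)=0.$$

By (2.1), $V=P_cU$. Step 3 now gives $V\in K_r$, so that $(R,C)=(R,V)-(R,U)\ge0$. Consequently

$$\|R\|^2+\|C\|^2\le\|H\|^2. \tag{3.9}$$

For general $w$, take any reverse regular $v$. A flow which produces $Z$ under the weights $w$ produces $(w/v)Z$ under the weights $v$. The squared $v$-norm of $(w/v)Z$ lies between $\min(w/v)\|Z\|^2$ and $\max(w/v)\|Z\|^2$. Apply (3.9), with weights $v$, to $H=(w/v)(G^*-G)$. The resulting flow produces, under $w$, an optimal pair with

$$\min(w/v)\,\|C\|^2\le\max(w/v)\,\|G^*-G\|^2.$$

Since $Z_0=0$, this proves (3.8).

*Step 5. Proof of (a).* By (2.4),

$$\Delta_k:=\|G_k\|^2-\|G^*\|^2=\|G_k-G^*\|^2+2h_k+2h_{k-1},$$

and $\Delta_k$ is nonincreasing by (3.3). Summing (3.5), we obtain for $0\le m<k$

$$(k-m)\|G_k-G^*\|^2\le\sum_{l=m+1}^k\Delta_l\le2d_m^2+2h_m. \tag{3.10}$$

Since $h_0=0$, the choice $m=0$ gives $\|G_k-G^*\|^2\le2d_0^2/k$.

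For $k\ge2$ we may also take $m=\lfloor k/2\rfloor$. By (3.5), (3.7) and $\tau\ge4$, the right side of (3.10) is then at most

$$2d_{m-1}^2\le2e^{-(k-3)/(2\tau)}d_0^2\le3e^{-k/(2\tau)}d_0^2.$$

Hence $\|G_k-G^*\|^2\le(6/k)e^{-k/(2\tau)}d_0^2$. For $k=1$ the minimum in (3.1) equals $1$. In view of (3.8), this proves (a).

*Step 6. Reductions for the lower bound.* Scale the weights so that $1\le w_{ij}\le\Lambda$. The rest of the proof uses only these inequalities, and all numbered constants are positive and depend only on $\Lambda$.

The value of $E_k$ for the grid is at least its value for any lower left rectangular subgrid. To see this, extend a table on the subgrid by a constant exceeding all entries of $G^*,G_1,\dots,G_k$. By (2.1), these tables extend by the same constant, and the increments extend by zero.

It is therefore enough to prove, for all grids and all $k\ge1$, that

$$E_k\ge\gamma_0N^{-1}\exp(-\Gamma_0k/N^2). \tag{3.11}$$

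Indeed, if $N<4\sqrt k$, then (3.11) gives the left side of (3.2) directly. Otherwise, grow a $2\times2$ subgrid one row or column at a time until its number of cells first reaches $4\sqrt k$. That number is then at most $6\sqrt k$, and (3.11) for this subgrid gives $E_k\ge\gamma_0e^{-\Gamma_0/16}/(6\sqrt k)$.

Consider next the $2\times2$ grid. Let $R$ and $C$ be produced by unit flows from $(1,1)$ to $(2,1)$ and from $(1,1)$ to $(1,2)$. Let $G$ equal $1$ at $(2,2)$ and $-R-C$ elsewhere. Then $G^*=G+R+C$ and $\|G-G^*\|^2\le6$. If $Z_{k-1}=(1+z)C$ with $|z|\le1$, then (2.1) shows that

$$Z_k=(1+z')R,\qquad z'=-\frac{w_{21}}{w_{11}+w_{21}}\,z,$$

and that $G_k-G^*$ equals $z/w_{12}$ at $(1,2)$. Column smoothings behave symmetrically. Starting from $z=-1$, we get $E_k\ge(6\Lambda)^{-1/2}(1+\Lambda)^{-k}$.

This gives (3.11) whenever $N$ is below any bound depending only on $\Lambda$. Moreover, the case $a=3$ follows from the case $a=2$ by passing to a subgrid. We may thus assume that $a\ne3$ and that $N$ is large. In particular, we assume $a+b\ge24$.

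*Step 7. A table with a misleading approximate solution.* We construct $G$ such that $G^*=0$ and there is only one optimal pair $R,C$. We also construct $R'\in D_r$ and $C'\in D_c$ such that

$$(C,C')=0,\qquad \|C\|^2\ge c_1N,\qquad \max\{\|G\|^2,\|C\|^2,\|C'\|^2\}\le N,\qquad \|G+R'+C'\|^2\le\frac1N. \tag{3.12}$$

Call $S_t=\{(i,j)\in\Omega:i+j\in\{2t,2t+1\}\}$ the $t$-th *staircase*. Its cells form a path whose edges are alternately horizontal and vertical. We shall choose a simple path in the grid, each of whose leftward and downward steps stays within a staircase, and mark at least $N/48$ of its steps.

Suppose that $a\ge4$. For $2t+1\le a+b$, let $q_t$ be the lowest cell with $i+j=2t+1$ if $t$ is odd, and the highest such cell if $t$ is even. Start at $(1,1)$ and follow $S_1$ to $q_1$. As long as $q_{t+1}$ is defined, step rightward or upward from $q_t$ into $S_{t+1}$, and follow that staircase to $q_{t+1}$. Mark all downward steps.

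For odd $t\ge3$, the number of downward steps in $S_t$ is at least the height of $q_{t-1}$ minus the height of $q_t$. This difference is

$$\min(b,2t-2)-\max(1,2t+1-a)=\min(b-1,\ a-3,\ 2t-3,\ a+b-2t-1).$$

It is at least $\min(a,b)/4$ when $(a+b)/8\le t\le3(a+b)/8$. That range contains at least $(a+b)/12$ odd integers, so at least $N/48$ steps are marked.

Suppose that $a=2$. Start at $(1,1)$, cross each row $4u+1$ to the right and each row $4u+3$ to the left, and otherwise move upward, stopping on reaching row $b$. Mark the steps from $(2,4u+1)$ to $(2,4u+2)$ with $u\ge1$. There are $\lfloor(b-2)/4\rfloor\ge N/48$ of them. The cells $(2,4u)$ are not visited.

In either case let the path have $L$ cells, and give its $s$-th step the value

$$J_s=\min(s,L-s)/N\le\tfrac12,\qquad J_0=J_L=0.$$

Let the flow $f$ carry $J_s$ on the edges of the leftward and downward steps. Let $f'$ carry $J_s$ on the edges of the rightward and upward steps. When $a=2$ we make one addition. For each marked step, leaving $(2,4u+1)$ with value $J_s$, place the amount

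$$\phi=\frac{w_{2,4u}}{w_{2,4u}+w_{2,4u+1}}\,J_s$$

on the edge $(2,4u)\to(2,4u+1)$ in both flows. This edge lies within a staircase. All other edges carry zero. Let $f$ produce $R,C$, let $f'$ produce $R',C'$, and put $G=-R-C$.

By (2.1), $G^*=0$. To prove uniqueness, note that $f$ is carried within the staircases, so the total net inflow of each set $S_1\cup\dots\cup S_t$ is zero. No edge enters such a set. Hence every flow with the same net inflows as $f$ is also carried within the staircases. On a path the net inflows determine the flow, so $R,C$ is the only optimal pair.

Every horizontal, vertical or total net inflow of $f$ or $f'$ has absolute value at most $1$. This gives the third assertion of (3.12). The net inflow of $f'-f$ is $J_{s-1}-J_s$ at the $s$-th cell of the path and zero off the path. Since $|J_{s-1}-J_s|\le1/N$, the fourth assertion follows.

If $a\ge4$, then $C$ and $C'$ have disjoint supports, because an upward and a downward step of a simple path cannot share a cell. If $a=2$, each marked step contributes

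$$\frac{\phi^2}{w_{2,4u}}+\frac{\phi(\phi-J_s)}{w_{2,4u+1}}=0$$

to $(C,C')$, and there are no other contributions. This proves the first assertion.

Finally, the vertical edges used by $f$ have no cells in common, since they lie within staircases. Each marked step thus contributes at least $J_s^2/\{\Lambda(1+\Lambda)^2\}$ to $\|C\|^2$. Fewer than $N/96$ steps have $J_s<1/192$, so at least $N/96$ marked steps have $J_s\ge1/192$. This proves the second assertion.

*Step 8. The increments stay away from the optimal pair for order $N^2$ smoothings.* Put $G'=G+R'+C'$. Let $Y_k$ be $Z_k-R'$ for odd $k$ and $Z_k-C'$ for even $k$. Then $G_k-G'=Y_k+Y_{k-1}$ and $(G_k,Y_k)\le0$. Hence

$$\|Y_{k-1}\|^2\ge\|Y_k\|^2+\|G_k-G'\|^2+2(G',Y_k).$$

Adding two consecutive inequalities of this kind gives

$$\|Y_{k-2}\|^2\ge\|Y_k\|^2+\|G_k-G'\|^2+2(G',G_k-G')\ge\|Y_k\|^2-\|G'\|^2.$$

Take $n=\lfloor c_1N^2/2\rfloor$. Since $Y_0=-C'$, it follows from (3.12) that

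$$\|Z_{2n}-C'\|^2\le\|C'\|^2+n/N\le\|C-C'\|^2-\tfrac12\|C\|^2.$$

The triangle inequality and $\|C-C'\|^2\le2N$ now give

$$d_{2n}=\|Z_{2n}-C\|\ge\frac{\|C\|^2}{4\|C-C'\|}\ge c_2\sqrt N. \tag{3.13}$$

On the other hand, (3.10) gives $\|G_{2n+1}\|^2\le2\|C\|^2/(2n+1)\le N/n$. With $\sigma=1/(c_2^2n)$, we conclude that

$$\|G_k\|^2\le\sigma d_{k-1}^2 \tag{3.14}$$

holds for $k=2n+1$.

*Step 9. Slow progress persists.* We first show that (3.14) passes from $k$ to $k+1$, by the argument of Lemma 3 of Nishihara, Jegelka and Jordan (2014). If $d_k=0$, this follows from (3.5). Otherwise let $\theta$ be the angle between $X_k$ and $-X_{k-1}$, and put

$$t=-(X_k,X_{k-1})/\|X_{k-1}\|^2.$$

By (3.4) and (3.5), $0\le t\le1$. Thus $Z_{k-1}^*+tX_{k-1}$ belongs to the dual cone used in smoothing $k+1$, and (2.2) gives

$$\|G_{k+1}\|\le\|X_k+tX_{k-1}\|=d_k\sin\theta.$$

Also $\|G_k\|=\|X_k+X_{k-1}\|\ge d_{k-1}\sin\theta$, so $\sin^2\theta\le\sigma$. Hence (3.14) holds for all $k>2n$.

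Put $m=\lfloor1/(4\sigma)\rfloor$. Since $N$ is large, $m\ge c_3N^2$. For even $k\ge2n$, the Cauchy–Schwarz inequality, (3.3) and (3.14) give

$$\|Z_{k+2m}-Z_k\|^2\le m\sum_{l=1}^m\|Z_{k+2l}-Z_{k+2l-2}\|^2\le m\|G_{k+1}\|^2\le\tfrac14d_k^2.$$

Therefore $d_{k+2m}\ge d_k/2$. As $d_k$ is nonincreasing, (3.13) yields

$$d_k\ge c_2\sqrt N\;2^{-1-k/(2m)}\qquad\text{for all }k\ge0.$$

By (3.6), $\|G_k\|\ge2d_k/(N\sqrt\Lambda)$. Dividing by $\|G\|\le\sqrt N$ proves (3.11), and with it the theorem. ∎

## 4. OTHER POINTS.

**The number of smoothings.** For $0<\epsilon\le1$, let $k(\epsilon)$ be the least positive integer such that $E_k\le\epsilon$ for all $k\ge k(\epsilon)$. For $y>0$, the root of $xe^x=y$ lies between $\frac12\log(1+y)$ and $\log(1+y)$. Setting each side of (3.2) equal to $\epsilon$ and solving for $k$ therefore shows that

$$k(\epsilon)\asymp N^2\log\big(1+(\epsilon N)^{-2}\big),$$

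with constants depending only on $\Lambda$. We have not tried to make these constants close. The statement concerns this particular algorithm; exact methods of other kinds are discussed by Stout (2013).

**Dependence on the weights.** The factor $\kappa$ cannot be omitted from (3.1). On the $2\times2$ grid, take $w_{11}=w_{22}=1$ and $w_{12}=w_{21}=\delta<1$. Let $G$ be $1$ at $(1,1)$, $-1$ at $(2,2)$, and $0$ elsewhere. Then $G^*=0$, every smoothing pools both of its lines, and

$$\|G_k\|=(1+\delta)^{-1/2}\Big(\frac{1-\delta}{1+\delta}\Big)^{k-1}\|G\|.$$

As $\delta\to0$, order $1/\delta$ smoothings are needed to halve the error. Since $\kappa\le1/\delta$, no smaller power of $\kappa$ would suffice in (3.1).

**An isotonic answer.** The iterates need not belong to $K$. For reverse regular weights and odd $k$, however, $P_cG_k\in K$ by Step 3. Moreover $\|P_cG_k-G^*\|\le\|G_k-G^*\|$, since $P_c$ is nonexpansive and fixes $G^*$. One final column smoothing thus gives an exactly isotonic table with the same error bound.

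**Acceleration.** The function $\psi(C)=\frac12\|P_r(G+C)\|^2$ is convex, and its gradient $P_r(G+C)$ has Lipschitz constant $1$. As in Chambolle and Pock (2015), one cycle of the algorithm is a projected gradient step for $\psi$ on $D_c$. Theorem 4.4 of Beck and Teboulle (2009) states that the accelerated form of this step, started at zero, gives iterates $C_n$ with $\psi(C_n)-\psi(C)\le2\|C\|^2/(n+1)^2$ for every minimizer $C$. By (2.2) and (2.4), the column member of each optimal pair is a minimizer, with value $\frac12\|G^*\|^2$. Hence (2.4) and (3.8) give

$$\|P_r(G+C_n)-G^*\|\le\frac{2\sqrt\kappa}{n+1}\,\|G-G^*\|.$$

**More variables.** Suppose that there are $p$ variables and that the weights are of product form. By Step 3, applied to two dimensional slices, smoothing in one direction preserves monotonicity in every other. Apply Step 4 repeatedly, with $K_r$ replaced by the intersection of the cones for the remaining directions. This gives optimal increments $Z^{1*},\dots,Z^{p*}$ with

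$$\sum_i\|Z^{i*}\|^2\le\|G-G^*\|^2.$$

Now start from zero increments and choose the direction of each smoothing independently and uniformly. We use the usual potential for random coordinate descent (cf. Lu and Xiao (2015)). For the current table $X=G+\sum_iZ^i$, put

$$\Delta=\|X\|^2-\|G^*\|^2,\qquad \Phi=\Delta+\sum_i\|Z^i-Z^{i*}\|^2.$$

As before, $\Delta$ never increases and $\Delta\ge\|X-G^*\|^2$. By (2.2) with $Z=Z^{i*}$, a smoothing in direction $i$ lowers $\Phi$ by at least $2(X,Z^i-Z^{i*})$. The average of this quantity over $i$ is $2(X,X-G^*)/p\ge\Delta/p$. Initially $\Phi\le2\|G-G^*\|^2$. Summing, we find that after $k$ smoothings

$$\mathbb E\,\|X-G^*\|^2\le\frac{2p}{k+1}\,\|G-G^*\|^2,$$

again regardless of the size of the table. We have not proved such a bound for the cyclic order when $p\ge3$.
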